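# Multifacility Ordered Median Problems on Networks: The Price of Ignoring Pseudoequilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes and equilibrium points of a network contain an optimal solution of every single-facility ordered median problem with nonnegative weights. With several facilities, further candidate points are needed. We determine how much can be lost by leaving them out. Let $W$ bound the ratio of any two positive node weights. For $\Lambda=(a,\dots,a,b,\dots,b)$ with $0\le a<b$, the restriction to nodes and equilibria multiplies the optimal value by at most $1/(1-(W/(W+1))^{W+1})$. This factor is $4/3$ for equal weights and is always below $e/(e-1)$. For arbitrary nonnegative $\Lambda$, the factor is $2-1/(W+1)$. Both bounds hold for any number of facilities. For every $W$, they are approached on paths with many facilities, the first with $a=0$ and the second with nondecreasing $\Lambda$. We also find the exact worst-case loss of the restriction to nodes alone for each vector $(a,\dots,a,b,\dots,b)$ with $0\le a<b$.

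## 1. INTRODUCTION

Network location problems are usually solved by first reducing the continuum of possible sites to a finite dominating set (FDS), that is, a finite set containing an optimal solution. The nodes form an FDS for the $p$-median problem (Hakimi [4]), and the nodes together with the equilibrium points form one for the $p$-center problem (Kariv and Hakimi [7]). Hooker et al. [5] give a general account. Nickel and Puerto [9] showed that nodes and equilibria suffice for every single-facility ordered median problem with nonnegative weights.

This fails for several facilities. Kalcsics et al. [6], extending work of Pérez-Brito et al. [11] on the $p$-centdian, obtained an FDS for the vectors $\Lambda=(a,\dots,a,b,\dots,b)$ by adding a much larger family of points, the pseudoequilibria. Tang et al. [13] treated further vectors, and Puerto and Rodríguez-Chía [12] proved that no FDS of polynomial size serves all $\Lambda$, even on paths.

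These results say which points are needed for exact optimality. We ask how much the additional points are worth. In the example that motivates pseudoequilibria in [6], omitting them costs a factor of $61/60$. On the other hand, it is folklore that moving each facility to its nearest node costs at most a factor of $2$. To our knowledge, the true worst case has not been studied. The question also arises for the approximation algorithms in [1–3], which choose facilities from a given finite set.

Let $\mathcal N=(\mathcal G,l)$ be a connected undirected network with positive edge lengths and node set $\mathcal V=\{v_1,\dots,v_M\}$. We write $\mathcal P(\mathcal G)$ for the set of all its points and $d$ for the shortest-path distance. Node $v_i$ has a weight $w_i\ge0$. For a real number $W\ge1$, the network has **spread at most $W$** if $w_i\le Ww_j$ whenever $w_j>0$.

For a nonempty finite set $X\subseteq\mathcal P(\mathcal G)$, put $d_i(X):=w_i\min_{x\in X}d(v_i,x)$, and abbreviate $d_i(\{x\})$ to $d_i(x)$. Let $d_{(1)}(X)\le\dots\le d_{(M)}(X)$ be these numbers in sorted order. The **ordered median function** of $\Lambda=(\lambda_1,\dots,\lambda_M)\ge0$ is

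$$\mathrm{OM}_\Lambda(X):=\sum_{i=1}^M\lambda_i\,d_{(i)}(X).$$

It is nondecreasing in each $d_i(X)$. Given $p\ge1$ and a candidate set $\mathcal S$, define

$$\mathrm{OM}(\Lambda,\mathcal S):=\min\{\mathrm{OM}_\Lambda(X):X\subseteq\mathcal S,\ 1\le|X|\le p\},\qquad \mathrm{OM}(\Lambda):=\mathrm{OM}(\Lambda,\mathcal P(\mathcal G)).$$

For two nodes $v_i\neq v_j$ of positive weight, the set $\{x:d_i(x)=d_j(x)\}$ is a finite union of maximal closed subedges, possibly single points. Their endpoints are the **equilibria** of $v_i$ and $v_j$. The set of all equilibria is denoted by $\mathcal{EQ}$.

For $1\le k<M$, let $\Lambda^k$ consist of $k$ entries $a$ followed by $s:=M-k$ entries $b$. If $a\ge b$, then $\mathcal V$ is an FDS [9]. We therefore assume $0\le a<b$ and put $c:=b-a$. This family contains the center, the centdian, and the $s$-centrum ($a=0$). Finally, put

$$\beta:=\frac W{W+1},\qquad \rho_W:=\frac1{1-\beta^{W+1}}.$$

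The number $\rho_W$ increases from $\rho_1=4/3$ to the limit $e/(e-1)\approx1.582$. We determine the following suprema of $\mathrm{OM}(\Lambda,\mathcal S)/\mathrm{OM}(\Lambda)$. In each row, $p$ is arbitrary and $\mathrm{OM}(\Lambda)>0$.

| $\mathcal S$ | Instances | Supremum |
|---|---|---|
| $\mathcal V$ | one given $\Lambda^k$, all networks with $M$ nodes | $\min\left\{\frac{2b}{a+b},\frac{bM}{ak+bs}\right\}$ |
| $\mathcal V\cup\mathcal{EQ}$ | all $\Lambda^k$, all networks of spread at most $W$ | $\rho_W$ |
| $\mathcal V\cup\mathcal{EQ}$ | all $\Lambda\ge0$, all networks of spread at most $W$ | $2-\frac1{W+1}$ |

Section 2 collects the basic tools and treats the restriction to nodes. Section 3 proves the main result, the second row of the table, and gives a rounding algorithm. Section 4 deals with arbitrary vectors $\Lambda$, and Section 5 concludes.

## 2. THE RESTRICTION TO NODES

All our upper bounds move each facility to one end of a subedge containing it. Let $x$ be an interior point of a subedge with ends $x_L$ and $x_R$, at distances $l_L,l_R>0$ from $x$ along the edge. Put $t:=l_L/(l_L+l_R)$. The **profile** of a node $v_i$ is the triple $(d_i(x_L),d_i(x),d_i(x_R))$.

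**Lemma 1.** *Let $(f_L,f,f_R)$ be the profile of a node of weight $w$.*

(i) *We have $f_L\le f+wl_L$ and $f_R\le f+wl_R$. Moreover, $f_L=f-wl_L$ or $f_R=f-wl_R$.*

(ii) *We have $(1-t)f_L+tf_R\le f$.*

(iii) *If no equilibrium lies strictly between $x_L$ and $x_R$, then no profile $(g_L,g,g_R)$ satisfies both $g_L>f_L$ and $g_R<f_R$.*

**Proof.** The triangle inequality gives the first part of (i). The second holds because a shortest path from $x$ to the node passes through $x_L$ or $x_R$. Statement (ii) follows from (i), since $(1-t)l_L=tl_R$. If (iii) failed, both nodes would have positive weight and the difference of their distance functions would change sign. Its first zero after $x_L$ would be an equilibrium strictly between $x_L$ and $x_R$. ∎

By (i), $w\min\{l_L,l_R\}\le f$. Hence a move to the nearer end at most doubles every distance, which is the folklore bound.

Let $S_n(X)$ be the sum of the $n$ largest numbers $d_i(X)$, and write $y^+:=\max\{y,0\}$. We use the identity of Ogryczak and Tamir [10],

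$$S_n(X)=\min_{\tau\ge0}\Big\{n\tau+\sum_i(d_i(X)-\tau)^+\Big\},$$

where the minimum is attained at the $n$th largest distance. Since $\mathrm{OM}_{\Lambda^k}=a\sum_id_i+cS_s$, every solution $Y$ satisfies

$$\mathrm{OM}_{\Lambda^k}(Y)\le cs\tau+\sum_i\big[a\,d_i(Y)+c\,(d_i(Y)-\tau)^+\big]\quad\text{for all }\tau\ge0.\tag{1}$$

Similar splittings at a threshold underlie the algorithms in [2, 3].

Let $X$ be the solution to be rounded, and let $r$ be its $s$th largest distance. Allocate each node to a nearest point of $X$. By Lemma 1(ii), each facility can be moved to an end of its edge without increasing the total weighted distance of its nodes. This is Hakimi's argument, and it gives $Y\subseteq\mathcal V$ with

$$\mathrm{OM}_{\Lambda^k}(Y)\le b\sum_i d_i(Y)\le b\sum_id_i(X).\tag{2}$$

If $r=0$, the right-hand side equals $\mathrm{OM}_{\Lambda^k}(X)$ and nothing is lost. If $r>0$, we divide all edge lengths by $r$. Thus, when proving upper bounds for $\Lambda^k$, we may assume that

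$$\mathrm{OM}_{\Lambda^k}(X)=cs+\sum_i\big[a\,d_i(X)+c\,(d_i(X)-1)^+\big].\tag{3}$$

**Theorem 2.** *For every network with nonnegative node weights, every $p$, and every $\Lambda^k$ with $0\le a<b$,*

$$\mathrm{OM}(\Lambda^k,\mathcal V)\le\min\Big\{\frac{2b}{a+b},\frac{bM}{ak+bs}\Big\}\,\mathrm{OM}(\Lambda^k).$$

*For each such $\Lambda^k$, the factor is best possible on paths with $p=1$, and also with any given $p\le M-2s+1$.*

**Proof.** Since $S_s\ge(s/M)\sum_id_i$, we have $\mathrm{OM}_{\Lambda^k}(X)\ge\frac{ak+bs}M\sum_id_i(X)$. Together with (2), this gives the second factor.

Put $\gamma:=2b/(a+b)$. If $a=0$, then $\gamma=2$ and the folklore bound applies. Let $a>0$, assume (3), and define

$$\pi(t):=\frac{a\gamma t}{a+c(1-\gamma t)^+}\le\gamma t.$$

We claim that $\pi(t)+\pi(1-t)\ge1$. If $t$ or $1-t$ is at least $1/\gamma$, the corresponding term is at least $1$. Otherwise both lie in $[0,1/\gamma]$, where $\pi(t)=a\gamma t/(b-c\gamma t)$ is convex, and the claim follows from $\pi(1/2)=1/2$.

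For $x\in X\setminus\mathcal V$, let $x_L,x_R$ be the ends of its edge. By the claim, we can move $x$ to a random end so that $x_R$ has probability at most $\pi(t)$ and $x_L$ has probability at most $\pi(1-t)$.

Consider a node of weight $w>0$ allocated to $x$. Let $(f_L,f,f_R)$ be its profile and $y$ its weighted distance to the chosen end. By symmetry, assume $f_L=f-wl_L$, and put $\theta:=wl_L/f\in(0,1]$. Then $f_L=(1-\theta)f$ and $f_R\le(1-\theta)f+\theta f/t$. The function $\varphi(y):=ay+c(y-\gamma)^+$ is convex and nondecreasing, with $\varphi(0)=0$. Hence

$$\mathbb E\,\varphi(y)\le(1-\theta)\varphi(f)+\theta\,\pi(t)\varphi(f/t).$$

Considering $f\le1$ and $f>1$ separately shows that $(f-\gamma t)^+\le f(1-\gamma t)^++(f-1)^+$. Therefore

$$\pi(t)\varphi(f/t)\le\frac{\pi(t)}t\Big[f\big(a+c(1-\gamma t)^+\big)+c(f-1)^+\Big]\le\gamma\big[af+c(f-1)^+\big]=\varphi(\gamma f).$$

Thus $\mathbb E\,\varphi(y)\le\varphi(\gamma f)$. This inequality is trivial for nodes of weight zero and for nodes whose facility does not move. Summing over the nodes and using (1) with $\tau=\gamma$ and (3), we find that the expected objective value is at most $\gamma\,\mathrm{OM}_{\Lambda^k}(X)$.

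For sharpness, put $n:=\min\{2s,M\}$, so that the stated factor equals $bn/(an+cs)$. Let $n_1:=\lceil n/2\rceil$ and $n_2:=\lfloor n/2\rfloor$, both at most $s$. Place the nodes on a line in two groups of diameter at most $\varepsilon$, separated by an edge of length $n$. Group $j$ contains $n_j$ nodes of weight $1/n_j$, and all other nodes have weight zero.

A single facility at any node costs at least $bn$. The point of the long edge at distance $n_1$ from the first group costs $an+cs+O(\varepsilon)$. This settles $p=1$. If $2\le p\le M-2s+1$, give $p-1$ of the zero-weight nodes a positive weight and move them so far out along the line, and so far apart, that each needs its own facility. ∎

## 3. THE RESTRICTION TO NODES AND EQUILIBRIA

The loss in Theorem 2 already occurs with one facility, where the equilibria remove it completely. Any loss that remains with $\mathcal V\cup\mathcal{EQ}$ comes from the interaction between facilities.

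**Example 1.** *Consider the 3-centrum problem with $p=2$ and unit weights on a path with two distant parts. The first part has three almost coincident nodes and one further node at distance $4$. The second has two triples of almost coincident nodes at distance $2$. We ignore the small distances within the triples.*

*The second facility is best placed at the midpoint of its part. If the first lies at distance $1$ from its triple, toward the single node, the cost is $3+1+1=5$. At the triple the cost is $4+1+1=6$, at the equilibrium it is $2+2+2=6$, and at the single node it is $12$. Thus the restriction to $\mathcal V\cup\mathcal{EQ}$ loses a factor of at least $6/5$ in the limit.*

The example shows the two ways of paying for a move. We can keep the threshold $\tau$ in (1) and accept larger excesses $(d_i-\tau)^+$, or we can raise the threshold. An increase of the threshold is paid for once and benefits all facilities. We therefore draw one random threshold and let every facility react to it. Random thresholds leading to the constant $e/(e-1)$ are familiar from online algorithms (Karlin et al. [8]).

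The proof has three parts. Lemma 3 describes the distribution of the threshold, Lemma 4 gives the rule for one facility, and Lemma 5 builds the instances that show sharpness.

Write $\rho:=\rho_W$ and $\omega:=\beta^{-W}$, and define

$$G(z):=\min\{1,\ \rho(1-z^{-1/\beta})\},\qquad z\ge1.$$

This function increases strictly from $G(1)=0$ to $G(\omega)=1$. Let $\tau\in[1,\omega)$ be a random variable with distribution function $G$.

**Lemma 3.** *Let $z\ge1$ and $0\le\kappa\le W$. Put $g_0:=z+\kappa(z-1)$. Let $y_0:=(1+\kappa)z$ if $\tau<z$, and $y_0:=z$ otherwise. Then*

$$\mathbb E\,\tau=\rho,\qquad G(z)\le\frac\rho\beta\cdot\frac{z-1}z,\qquad \mathbb E(y_0-\tau)^+\le\rho(g_0-1),\qquad\mathbb E\,y_0\le\rho g_0 .$$

**Proof.** Since $1/\beta=1+1/W$, integration gives

$$\mathbb E[\tau\mathbf 1_{\tau<z}]=\rho(W+1)(1-z^{-1/W})\quad\text{for }z\le\omega.$$

At $z=\omega$ this equals $\rho$. The second statement follows from Bernoulli's inequality. The third reads

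$$\mathbb E\big[((1+\kappa)z-\tau)\mathbf 1_{\tau<z}\big]\le\rho(1+\kappa)(z-1).$$

Both sides are affine in $\kappa$. For $\kappa=0$, the inequality holds because $\tau\ge1$. For $\kappa=W$ and $z\le\omega$, the left-hand side is

$$\rho(W+1)(z-z^{-1/W})-\rho(W+1)(1-z^{-1/W})=\rho(W+1)(z-1).$$

For $z>\omega$, the left-hand side grows with slope $W+1$ and the right-hand side with slope $\rho(W+1)$. This proves the third statement. The fourth follows from $y_0\le\tau+(y_0-\tau)^+$. ∎

**Lemma 4.** *Let the network have spread at most $W$. Let $x\notin\mathcal V\cup\mathcal{EQ}$, and let $x_L,x_R$ be the points of $\mathcal V\cup\mathcal{EQ}$ next to $x$ on its edge. There is a choice $x(\tau)\in\{x_L,x_R\}$, changing at most once as $\tau$ increases, such that every node $v_i$ satisfies*

$$\mathbb E\,d_i(x(\tau))\le\rho\,d_i(x)\quad\text{and}\quad\mathbb E\big(d_i(x(\tau))-\tau\big)^+\le\rho\,(d_i(x)-1)^+.\tag{4}$$

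**Proof.** Define

$$z_R:=\max_i\Big\{d_i(x_R)-\frac{(d_i(x)-1)^+}t\Big\},\qquad z_L:=\max_i\Big\{d_i(x_L)-\frac{(d_i(x)-1)^+}{1-t}\Big\}.$$

Suppose that $z_R>1$, and let $(f_L,f,f_R)$ be the profile of a node attaining this maximum. Then $f_R>1$. By Lemma 1(ii), $(1-t)f_L\le f-tf_R=\min\{f,1\}-tz_R$. Hence

$$0\le f_L\le u:=\frac{1-tz_R}{1-t}<1.\tag{5}$$

Symmetrically, $z_L>1$ yields a profile with $g_R<1<g_L$. By Lemma 1(iii), these two situations exclude each other. Exchanging the names of the ends if necessary, we assume $z_L\le1$, and we put $z:=\max\{1,z_R\}$.

Every profile $(g_L,g,g_R)$ now satisfies

$$(1-t)(g_L-1)^++t(g_R-z)^+\le(g-1)^+.\tag{6}$$

If at most one term on the left is positive, this follows from the definitions of $z_L$ and $z_R$. If both are positive, it follows from Lemma 1(ii) and $z\ge1$.

Put $q:=\max\{1-t,G(z)\}$. Choose $x(\tau):=x_L$ if $G(\tau)<q$, and $x(\tau):=x_R$ otherwise. Then $x_L$ has probability $q$, and $x_R$ is chosen only when $\tau\ge z$.

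Fix a node with profile $(g_L,g,g_R)$ and weight $w'$, and let $y$ be its weighted distance to $x(\tau)$. We have

$$\mathbb E\,y=qg_L+(1-q)g_R,\qquad\mathbb E(y-\tau)^+\le q(g_L-1)^++(1-q)(g_R-z)^+.$$

For $q=1-t$, the right-hand sides are at most $g$ and $(g-1)^+$, by Lemma 1(ii) and (6). If $g_L\le g$, the same bounds hold for $q=1$, and hence for every $q\in[1-t,1]$. In these cases (4) holds even without the factor $\rho$.

It remains to consider $q=G(z)>1-t$ and $g_L>g$. Now $z=z_R>1$, and $x_L$ is chosen exactly when $\tau<z$. Let $(f_L,f,f_R)$ be the profile in (5), belonging to a node of weight $w$. Put $m:=\max\{1,f\}$. By (5), $1/t\ge z$, and so

$$f_R=z+\frac{m-1}t\ge zm>f.$$

Both $w$ and $w'$ are positive. Since $f_R>f$ and $g_L>g$, Lemma 1(i) gives

$$wl_L\le m,\qquad wl_R\ge(z-1)m,\qquad g_R=g-w'l_R,\qquad g_L\le g+w'l_L.\tag{7}$$

Put $\kappa:=w'/w\in[1/W,W]$. We distinguish two cases.

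*Case 1: $g_R\ge f_R$.* Let $g_0$ and $y_0$ be as in Lemma 3. By (7),

$$g=g_R+w'l_R\ge zm+\kappa(z-1)m=mg_0.$$

Write $g=mg_0+\delta$ with $\delta\ge0$. Again by (7),

$$g_L\le g+\kappa m=m(1+\kappa)z+\delta,\qquad g_R\le g-\kappa(z-1)m=mz+\delta.$$

Thus $y\le my_0+\delta$ for every $\tau$. Lemma 3 yields $\mathbb E\,y\le\rho g$ and

$$\mathbb E(y-\tau)^+\le\mathbb E(y_0-\tau)^++(m-1)\mathbb E\,y_0+\delta\le\rho(mg_0-1)+\delta\le\rho(g-1).$$

*Case 2: $g_R<f_R$.* By Lemma 1(iii) and (5), $g_R<g_L\le f_L\le u<1$. Hence $(y-\tau)^+=0$, and only the first inequality in (4) needs proof.

Put $D:=g_L-g_R$ and $\sigma:=(z-1)/l_R$. We have $D\le u$, and (7) gives $D\le w'(l_L+l_R)$ and $\sigma\le w$. The definition of $u$ is equivalent to $z=u+\sigma(l_L+l_R)$. Therefore $z\ge D(1+\sigma/w')$, and

$$D\,\frac{z-1}z\le\frac{\sigma l_R}{1+\sigma/w'}=\frac{w'l_R}{1+w'/\sigma}\le\frac{w'l_R}{1+1/W}=\beta w'l_R.$$

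By Lemma 3, $\mathbb E\,y=g_R+G(z)D\le g_R+\rho w'l_R\le\rho g$. ∎

The next lemma assembles paths from parts like those in Example 1.

**Lemma 5.** *Let $W\ge1$ and $\varepsilon>0$. For $j=1,\dots,p$, let $0<z_j\le h_j$, and let $A_j,B_j$ be nonempty finite sets, all pairwise disjoint. There is a path with node set $\bigcup_j(A_j\cup B_j)$, with weight $1$ on each $A_j$ and weight $W$ on each $B_j$, that has the following properties.*

(i) *Some set of $p$ points has, for every $j$, weighted distance at most $z_j+\varepsilon$ from each node of $A_j$ and at most $(W+1)h_j-Wz_j+\varepsilon$ from each node of $B_j$.*

(ii) *Let $Y\subseteq\mathcal V\cup\mathcal{EQ}$ with $1\le|Y|\le p$. Either some $A_j$ lies entirely at distance at least $1/\varepsilon$ from $Y$, or every $j$ satisfies one of the following:*

- (A) *all nodes of $A_j$ have weighted distance at least $h_j-\varepsilon$ from $Y$;*
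- (B) *all nodes of $B_j$ have weighted distance at least $(W+1)h_j$ from $Y$.*

**Proof.** Choose distinct real numbers $\xi_1,\dots,\xi_p$ such that, for each $j$, the numbers $w|\xi_i-\xi_j|$ are different for different pairs $(i,w)$ with $i\ne j$ and $w\in\{1,W\}$. This excludes only finitely many hyperplanes.

Let $H$ be large, and put $\eta:=\varepsilon/W$ and $l_j:=h_j/\beta$. On the real line, place $A_j$ at distinct points of $H\xi_j+[-\eta,0]$, and place $B_j$ at distinct points of $H\xi_j+[l_j,l_j+\eta]$. We call $A_j\cup B_j$ part $j$. The points $H\xi_j+z_j$ satisfy (i).

Let $U_j$ be the set of points at distance less than $1/\varepsilon$ from $A_j$. For large $H$, these sets are disjoint. On $U_j$, a node of weight $w$ in part $i\neq j$ has weighted distance $Hw|\xi_i-\xi_j|+O(1)$. Two nodes of equal weight in part $i$ lie on the same side of $U_j$, so their distances differ there. Hence, for large $H$, every equilibrium in $U_j$ belongs to two nodes of part $j$.

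If $Y$ misses some $U_j$, the first alternative in (ii) holds. Otherwise $Y$ consists of exactly one point $y_j$ in each $U_j$. For large $H$, the points $y_i$ with $i\ne j$ are farther than $l_j$ from part $j$, so it suffices to check (A) or (B) for $y_j$.

If $y_j$ lies in the interval containing $A_j$, then (B) holds, because $Wl_j=(W+1)h_j$. If it lies in the interval containing $B_j$, then (A) holds. Otherwise $y_j$ is an equilibrium of some $v\in A_j$ and $v'\in B_j$. Then $l_j\le d(v,v')\le(1+1/W)\,d(v,y_j)$. This gives $d(v,y_j)\ge h_j$, and (A) follows. ∎

**Theorem 6.** *Let $W\ge1$. For every network of spread at most $W$, every $p$, and every $\Lambda^k$ with $0\le a<b$,*

$$\mathrm{OM}(\Lambda^k,\mathcal V\cup\mathcal{EQ})\le\rho_W\,\mathrm{OM}(\Lambda^k).$$

*No smaller constant is valid for all $M$, $p$, and $k$, even for $a=0$ on paths with node weights in $\{1,W\}$.*

**Proof.** Let $X$ be optimal, and assume (3). Apply Lemma 4 to every point of $X\setminus(\mathcal V\cup\mathcal{EQ})$, using the same $\tau$ for all of them, and keep the other points. Call the result $Y(\tau)$. Apply (4) to each node and the facility serving it in $X$. By (1) and $\mathbb E\,\tau=\rho$,

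$$\mathbb E\,\mathrm{OM}_{\Lambda^k}(Y(\tau))\le cs\rho+\rho\sum_i\big[a\,d_i(X)+c\,(d_i(X)-1)^+\big]=\rho\,\mathrm{OM}_{\Lambda^k}(X).$$

Some outcome is at most its expectation, which proves the bound.

For sharpness, take the objective $S_s$ with $s$ large, and put $J:=\lceil s/(W+1)\rceil$. We apply Lemma 5 with $p=J+1$ parts, numbered $0,\dots,J$, and with all $z_j=1$. For $j<J$, let

$$h_j:=\omega(1-j/s)^W>1,\qquad|A_j|=s,\qquad|B_j|=1.$$

For the last part, let $h_J:=1\ge\omega(1-J/s)^W$ and $|A_J|=|B_J|=s$. We let $\varepsilon\to0$ for fixed $s$ and omit the terms that vanish with $\varepsilon$.

By Lemma 5(i) and (1) with $\tau=1$, the unrestricted optimum is at most

$$s+(W+1)\sum_{j<J}(h_j-1)=s\omega(1-\beta^{W+1})+O(1)=\frac{s\omega}\rho+O(1).$$

Here we compared the sum with an integral, and the error term depends only on $W$.

Now let $Y\subseteq\mathcal V\cup\mathcal{EQ}$ be feasible. The first alternative in Lemma 5(ii) gives $S_s(Y)\ge s/\varepsilon$, so assume the second. Let $j$ be the smallest index below $J$ for which (A) holds, or let $j=J$ if there is none. In both cases, part $j$ has $s$ nodes at weighted distance at least $h_j$. Take $s-j$ of them, together with the nodes of $B_0,\dots,B_{j-1}$. This gives

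$$S_s(Y)\ge(W+1)\sum_{i<j}h_i+(s-j)h_j\ge s\omega\int_0^{j/s}(W+1)(1-y)^W\,dy+s\omega\Big(1-\frac js\Big)^{W+1}=s\omega.$$

The ratio of the two bounds tends to $\rho$ as $s\to\infty$. ∎

### 3.1. A Deterministic Rounding Algorithm

The proof of the upper bound did not use the optimality of $X$. Moreover, each facility changes its position at most once as $\tau$ increases, so $Y(\tau)$ takes at most $p+1$ values. We can examine all of them.

**Algorithm 3.1**

**Input:** *A network of spread at most $W$, its distance matrix, a vector $\Lambda^k$ with $0\le a<b$, and a solution $X$ with $|X|\le p\le M$.*

**Output:** *A set $Y\subseteq\mathcal V\cup\mathcal{EQ}$ with $|Y|\le p$ and $\mathrm{OM}_{\Lambda^k}(Y)\le\rho_W\mathrm{OM}_{\Lambda^k}(X)$.*

1. *Find the $s$th largest distance $r$ of $X$. If $r=0$, return the node solution in (2). Otherwise divide all lengths by $r$.*
2. *For each $x\in X\setminus(\mathcal V\cup\mathcal{EQ})$, compute the ends $x_L,x_R$, named so that $z_L\le1$, and the number $q_x:=q$ from the proof of Lemma 4.*
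3. *For each $\zeta\in\{0\}\cup\{q_x:q_x<1\}$, form a solution by moving every such $x$ to $x_L$ if $\zeta<q_x$, and to $x_R$ otherwise.*
4. *Return the best of these solutions.*

Step 2 needs $O(M^2)$ operations per facility, by inspecting all pairs of nodes on one edge. Each solution is evaluated in $O(pM+M\log M)$ operations. The total is $O(pM^2)$ arithmetic operations and at most $p$ evaluations of $G$.

## 4. ARBITRARY Λ-VECTORS

The vectors $\Lambda^k$ involve a single threshold. When $\Lambda$ has many different entries, the conflict of Example 1 can occur between every pair of thresholds. We show that this raises the worst-case loss, and that rounding each facility separately is then best possible.

**Theorem 7.** *Let $W\ge1$. For every network of spread at most $W$, every $p$, and every $\Lambda\ge0$,*

$$\mathrm{OM}(\Lambda,\mathcal V\cup\mathcal{EQ})\le\Big(2-\frac1{W+1}\Big)\mathrm{OM}(\Lambda).$$

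*No smaller constant is valid for all $M$, $p$, and $\Lambda$, even for nondecreasing $\Lambda$ on paths with node weights in $\{1,W\}$.*

**Proof.** The constant equals $1+\beta$. Let $x,x_L,x_R$ be as in Lemma 4. For the upper bound, it suffices to show that one of the two ends multiplies no distance $d_i(x)$ by more than $1+\beta$.

Suppose otherwise. Then there are nodes of positive weights $w$ and $w'$ whose profiles satisfy $f_R>(1+\beta)f$ and $g_L>(1+\beta)g$. By Lemma 1(iii), $g_R\ge f_R$ or $f_L\ge g_L$. The two cases are symmetric, so assume the first. Lemma 1(i) gives

$$wl_L\le f,\qquad wl_R>\beta f,\qquad w'l_L>\beta g,\qquad g=g_R+w'l_R.$$

With $\kappa:=w'/w$, it follows that

$$\kappa f\ge w'l_L>\beta g>\beta(1+\beta+\kappa\beta)f.$$

Hence $\kappa>\beta/(1-\beta)=W$, a contradiction.

For sharpness, let $m\ge2$ and $K\ge2$ be integers, and put $\theta:=1-m^{-1/2}$. For $i=1,\dots,m$, let $r_i:=\theta^i$ and $n_i:=K^i$. Apply Lemma 5 with one part for each pair $1\le i\le j\le m$. This part has

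$$|A|=n_j,\qquad|B|=n_i,\qquad z=r_j,\qquad h=\frac{r_i+Wr_j}{W+1}.$$

We use the objective

$$\mathrm{OM}_\Lambda:=\sum_{i=1}^m\frac{S_{n_i}}{n_ir_i},$$

whose vector $\Lambda$ is nonnegative and nondecreasing.

In the solution of Lemma 5(i), every group of size $n_i$ has weighted distances at most $r_i+\varepsilon$. The groups of size less than $n_i$ contain at most $m^2n_i/K$ nodes in total, each at weighted distance at most $1+\varepsilon$. Thus $S_{n_i}/n_i\le r_i+\varepsilon+m^2/K$. For fixed $m$, we obtain

$$\mathrm{OM}(\Lambda)\le m+o(1)\quad\text{as }K\to\infty\text{ and }\varepsilon\to0.\tag{8}$$

Let $Y\subseteq\mathcal V\cup\mathcal{EQ}$ be feasible. The first alternative in Lemma 5(ii) gives a cost of at least $1/\varepsilon$, so assume the second. Define $e_i$ by

$$S_{n_i}(Y)/n_i+\varepsilon=r_i(1+e_i).$$

The part with $i=j$ shows that $e_i\ge0$. For a general pair $i\le j$, alternative (A) gives $r_j(1+e_j)\ge h$, and alternative (B) gives $r_i(1+e_i)\ge r_i+Wr_j$. Equivalently,

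$$\theta^{j-i}\ge\frac1{1+(W+1)e_j}\qquad\text{or}\qquad\theta^{j-i}\le\frac{e_i}W.\tag{9}$$

Assign to the pair $(i,j)$ the interval $(\theta^{j-i+1},\theta^{j-i}]$. The lengths of these intervals, over all pairs, add up to

$$\sum_{i=1}^m(1-\theta^{m-i+1})\ge m-\sqrt m.$$

For fixed $j$, the intervals of the pairs satisfying the first inequality in (9) are disjoint subsets of $(\theta/(1+(W+1)e_j),1]$. For fixed $i$, those of the pairs satisfying the second are disjoint subsets of $(0,e_i/W]$. Consequently,

$$m-\sqrt m\le\sum_{i=1}^m\Big[\frac{e_i}W+1-\frac\theta{1+(W+1)e_i}\Big]\le m+\sqrt m+\sum_{i=1}^mF(e_i),$$

where

$$F(y):=\frac yW-\frac1{1+(W+1)y}.$$

On $[0,\infty)$, the function $F$ is concave, has derivative at least $1/W$, and vanishes at $\beta$. By Jensen's inequality, the mean $\bar e$ of the $e_i$ satisfies $F(\bar e)\ge-2/\sqrt m$. Hence $\bar e\ge\beta-2W/\sqrt m$, and

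$$\mathrm{OM}_\Lambda(Y)\ge m\Big(1+\beta-\frac{2W}{\sqrt m}\Big)-\varepsilon\sum_{i=1}^m\frac1{r_i}.$$

Compare this with (8). Letting first $K\to\infty$ and $\varepsilon\to0$, and then $m\to\infty$, completes the proof. ∎

## 5. CONCLUSIONS

We have measured the value of the candidate points that multifacility ordered median problems need beyond the single-facility FDS. For the vectors $(a,\dots,a,b,\dots,b)$, leaving out the pseudoequilibria increases the optimum by at most one third when the node weights are equal, and by less than $58.2\%$ in general. For arbitrary nonnegative vectors, the corresponding factors are $3/2$ and $2$. The bounds are sharp for every value of the spread. In particular, an optimal value over $\mathcal V\cup\mathcal{EQ}$, divided by the appropriate constant, is a lower bound for the continuous problem.

Theorem 2 is exact for each individual vector $\Lambda^k$, whereas Theorem 6 is exact for the family as a whole. We have not determined the loss of $\mathcal V\cup\mathcal{EQ}$ for a prescribed ratio $a/b>0$, or for a prescribed number $p\ge2$ of facilities.
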